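\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\dist}{dist}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mixing the Two Update Orders of the\\ Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iteration of the alternating direction method of multipliers (ADM or ADMM) can update its two primal variables in either order. Each order gives a convergent algorithm, but alternating between them is known to fail, and users are warned against mixing them. Is every change of order dangerous? If not, which ones are?

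We show that the only obstruction is an \emph{isolated} iteration, one whose order differs from that of both neighbors. If each order is always used at least twice in a row, then unmodified ADM converges on every convex problem with a saddle point, however the changes are timed. If the order is chosen by tossing a coin, ADM converges almost surely, for every penalty parameter and every bias of the coin. In particular, two-block randomly permuted ADM converges for general convex objectives. In both cases we obtain the $O(1/k)$ ergodic rate, and linear convergence under an error bound. In contrast, arbitrarily sparse isolated iterations can cause exponential divergence on a $2\times2$ linear system. Both convergence theorems are also false for monotone operators, so they lie outside the operator theory of Douglas-Rachford splitting.
\end{abstract}

\section{Introduction}

The alternating direction method of multipliers (ADM) is a standard tool for problems of the form
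\begin{align}\tag{P1}\label{P1}
\left\{\begin{array}{ll}\Min\limits_{x,y} & f(x)+g(y)\\
\text{subject to} & Ax+By=b,\end{array}\right.
\end{align}
with $f$ and $g$ proper, closed, and convex. For a parameter $\lambda>0$, put
\[
L_\lambda(x,y,z)=f(x)+g(y)+(2\lambda)^{-1}\|Ax+By-b+\lambda z\|^2 .
\]
One iteration minimizes $L_\lambda$ over one primal variable, then over the other, and then moves the multiplier $z$. We say that it has order $\X$ if $x$ goes first and order $\Y$ if $y$ does. Algorithm~\ref{alg} lets the order $\sigma_k$ depend on $k$ and changes nothing else.

\begin{algorithm}[H]
\caption{ADM on \eqref{P1} with orders $\sigma_0,\sigma_1,\ldots\in\{\X,\Y\}$}\label{alg}
\begin{algorithmic}
\STATE initialize $x^0$, $y^0$, $z^0$, $\lambda>0$
\FOR{$k=0,1,\ldots$}
\IF{$\sigma_k=\X$}
\STATE $x^{k+1}\in\argmin_x L_\lambda(x,y^k,z^k)$, \quad $y^{k+1}\in\argmin_y L_\lambda(x^{k+1},y,z^k)$
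\ELSE
\STATE $y^{k+1}\in\argmin_y L_\lambda(x^k,y,z^k)$, \quad $x^{k+1}\in\argmin_x L_\lambda(x,y^{k+1},z^k)$
\ENDIF
\STATE $z^{k+1}=z^k+\lambda^{-1}(Ax^{k+1}+By^{k+1}-b)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The two orders can be mixed in many ways}

Yan and Yin \cite{YY} proved that the two constant orders give equivalent algorithms when $f$ or $g$ is quadratic. Bauschke and Moursi \cite{BM} studied the same question for Douglas-Rachford splitting (DRS). For orders that vary with $k$, the introduction of \cite{YY} warns that divergence is to be expected in general. Wang, Yin, and Zeng \cite[Section~4.2]{WYZ} give a convex example on which the strictly alternating sequence $\X\Y\X\Y\cdots$ fails.

Strict alternation is only one possibility. One could use $\X\X\Y\Y\X\X\Y\Y\cdots$, change the order whenever progress looks slow, or toss a coin. The classical proof covers none of these. Its Lyapunov function involves $(By^k,z^k)$ for order $\X$ and $(Ax^k,z^k)$ for order $\Y$, and it does not control the passage from one to the other.

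The fair coin is the two-block case of the randomly permuted ADM of Sun, Luo, and Ye \cite{SLY}. They proved, for any number of blocks, that the \emph{expected} iterate converges on nonsingular linear systems. Chen, Li, Liu, and Ye \cite{CLLY} extended this to equality-constrained convex quadratic programs. Mihi\'c, Zhu, and Ye \cite{MZY} gave a problem-dependent test for almost sure convergence on such programs, and left inequality constraints open. These analyses rest on the iteration being affine. We know of no earlier convergence theorem for Algorithm~\ref{alg} that allows general convex $f$ and $g$ and infinitely many changes of order.

\subsection{Contributions}

Call an iteration \emph{isolated} if no neighboring iteration has the same order. We prove four results.
\begin{enumerate}
\item Without isolated iterations, Algorithm~\ref{alg} converges (Theorem~\ref{thm:runs}). The orders may be chosen adaptively or by an adversary. The classical Lyapunov function does not increase even when the order changes.
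\item With independent tosses of a fixed coin, Algorithm~\ref{alg} converges almost surely (Theorem~\ref{thm:coin}), although a fair coin makes a quarter of the iterations isolated. The theorem also covers a range of Markov chains.
\item Isolated iterations cannot be made safe by keeping them far apart (Theorem~\ref{thm:isolated}).
\item If the two subdifferentials are replaced by monotone linear operators on $\RR^4$, the fair coin can diverge almost surely. The sequence that changes order every $N$ iterations can also diverge, for each $N\ge2$ (Theorem~\ref{thm:monotone}).
\end{enumerate}
The first two results need no damping, no proximal term, no smoothness or strong convexity, and no restriction on $\lambda$.

The last result shows where their proofs must depart from the usual ones. With a constant order, ADM is an instance of DRS \cite{Gabay}, which converges for monotone operators \cite{LM}. Our main new estimate, inequality \eqref{eq:b} below, compares the values of one function at three points. Monotonicity alone cannot supply it.

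\subsection{Organization}

Section~\ref{sec:notation} fixes the setting, and section~\ref{sec:master} reduces \eqref{P1} to a simpler problem. Convergence is proved in section~\ref{sec:runs} for sequences without isolated iterations and in section~\ref{sec:coin} for random ones. The counterexamples are in sections~\ref{sec:isolated} and~\ref{sec:monotone}. Section~\ref{sec:tv} applies the results to total variation denoising.

\section{Notation, definitions, and assumptions}\label{sec:notation}

All spaces are separable real Hilbert spaces, and $A$ and $B$ are bounded linear maps. We write $\prox_h=(I+\partial h)^{-1}$, and $\opt$ for the optimal value of \eqref{P1}. Replacing $(f,g,z)$ by $(\lambda f,\lambda g,\lambda z)$ turns the parameter into $1$, so we take $\lambda=1$ throughout.

\begin{definition}
A \emph{schedule} is a sequence $(\sigma_k)_{k\ge0}$ in $\{\X,\Y\}$. Iteration $k\ge1$ is \emph{isolated} if $\sigma_{k-1}\ne\sigma_k\ne\sigma_{k+1}$. Iteration $0$ is isolated if $\sigma_0\ne\sigma_1$.
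\end{definition}

\begin{assumption}
The functions $f$ and $g$ are proper, closed, and convex, and the Lagrangian $f(x)+g(y)+\ip{z}{Ax+By-b}$ has a saddle point.
\end{assumption}

\begin{assumption}
The subproblems in Algorithm~\ref{alg} have minimizers, and a fixed rule selects one. The starting point is deterministic.
\end{assumption}

\section{An equivalent problem}\label{sec:master}

We pass to the master problem of \cite{YY}, with the sign of one variable reversed. Let $F$ and $G$ be the lower semicontinuous hulls of the convex functions
\[
s\mapsto\inf\{f(x):Ax=s\},\qquad t\mapsto\inf\{g(y):b-By=t\}.
\]
The master problem is to minimize $F(s)+G(t)$ subject to $s=t$. Its primal-dual solution set is
\[
Z=\{(p,z): -z\in\partial F(p),\ z\in\partial G(p)\}.
\]
If $A^*a\in\partial f(x)$, then $f(x)+\ip{a}{\cdot-Ax}$ minorizes $F$, while $F(Ax)\le f(x)$. Hence $F(Ax)=f(x)$ and $a\in\partial F(Ax)$. Likewise, $-B^*c\in\partial g(y)$ gives $G(b-By)=g(y)$ and $c\in\partial G(b-By)$. Applied at a saddle point, these facts show that $F$ and $G$ are proper, $Z\neq\emptyset$, and $\min(F+G)=\opt$.

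Applied to the subproblems, they show that $s^k=Ax^k$ and $t^k=b-By^k$ satisfy $F(s^k)=f(x^k)$ and $G(t^k)=g(y^k)$ for $k\ge1$, and that
\begin{equation}\label{eq:master}
\begin{aligned}
\sigma_k=\X:\quad& s^{k+1}=\prox_F(t^k-z^k),&& t^{k+1}=\prox_G(s^{k+1}+z^k),\\
\sigma_k=\Y:\quad& t^{k+1}=\prox_G(s^k+z^k),&& s^{k+1}=\prox_F(t^{k+1}-z^k),\\
\text{in both cases:}\quad& z^{k+1}=z^k+s^{k+1}-t^{k+1}.
\end{aligned}
\end{equation}
For $k\ge1$, let $a^k\in\partial F(s^k)$ and $c^k\in\partial G(t^k)$ be the input minus the output of the proximal steps that produced $s^k$ and $t^k$. Thus $c^k=z^k$ if $\sigma_{k-1}=\X$, and $a^k=-z^k$ if $\sigma_{k-1}=\Y$. Define the residuals
\[
u^k=s^k-t^k,\qquad v^k=a^k+c^k,\qquad r_k=\|u^k\|^2+\|v^k\|^2 .
\]
Iteration $k$ reads only one of $s^k$ and $t^k$, which we call $p^k$. After a change of order, $z^k$ no longer supplies a subgradient at $p^k$, and $\delta^k$ records the mismatch:
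\[
p^k=\begin{cases}t^k,&\sigma_k=\X,\\ s^k,&\sigma_k=\Y,\end{cases}
\qquad\qquad
\delta^k=\begin{cases}0,&\sigma_k=\sigma_{k-1},\\ v^k,&\sigma_k\ne\sigma_{k-1}.\end{cases}
\]
In particular, for $k\geq1$,
\begin{equation}\label{eq:mismatch}
\sigma_k=\X\quad\Longrightarrow\quad z^k+\delta^k=c^k\in\partial G(p^k).
\end{equation}
Given $(p^*,z^*)\in Z$, put
\[
E_k=\|p^k-p^*\|^2+\|z^k-z^*\|^2,\qquad
\Gamma_k=F(s^k)+G(t^k)+\ip{z^*}{u^k}-\opt\ \ge 0 .
\]

\begin{remark}[Normalization]\label{rem:norm}
The recursion \eqref{eq:master} is unchanged if we exchange $(F,s,\X)$ with $(G,t,\Y)$ and negate $z$. It is also unchanged if we subtract $(p^*,p^*,z^*)$ from the iterates and replace the functions by
\[
F(p^*+\cdot)-F(p^*)+\ip{z^*}{\cdot},\qquad G(p^*+\cdot)-G(p^*)-\ip{z^*}{\cdot}.
\]
Neither operation affects $p^k-p^*$, $\delta^k$, $v^k$, $r_k$, $E_k$, or $\Gamma_k$. So, in studying a single iteration $k$, we may assume that it is \emph{normalized}: $\sigma_k=\X$, $p^*=z^*=0$, and $F(0)=G(0)=0$.
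\end{remark}

\begin{definition}
Algorithm~\ref{alg} \emph{converges} if $r_k\to0$, $f(x^k)+g(y^k)\to\opt$, and $(s^k,t^k,z^k)$ converges weakly to $(p,p,z)$ for some $(p,z)\in Z$.
\end{definition}

If $A^*A$ and $B^*B$ are invertible, convergence in this sense implies that $(x^k,y^k)$ converges weakly too. Its limit solves \eqref{P1}, by weak lower semicontinuity. The following lemma is the standard last step of a convergence proof.

\begin{lemma}\label{lem:opial}
Suppose that $r_k\to0$ and that $\Gamma_k\to0$ for some point of $Z$. Suppose also that, for some $\beta>0$, the sequence $\|p^k-p^*\|^2+\beta\|z^k-z^*\|^2$ converges for every $(p^*,z^*)$ in a dense subset of $Z$. Then Algorithm~\ref{alg} converges.
\end{lemma}

\begin{proof}
By the triangle inequality, the last hypothesis extends to all of $Z$. The vectors $s^k-p^k$, $t^k-p^k$, $a^k+z^k$, and $c^k-z^k$ tend to $0$, since each is $0$, $\pm u^k$, or $v^k$. The operator $(s,t,z)\mapsto(\partial F(s)+z,\ \partial G(t)-z,\ t-s)$ is maximally monotone, so its graph is sequentially closed in the weak--strong topology \cite{BC}. Hence every weak sequential cluster point of $(p^k,z^k)$ lies in $Z$. Opial's lemma \cite{BC} says that a sequence with this property, whose distance to each point of $Z$ converges, has a weak limit in $Z$. We apply it in the norm weighted by $\beta$. Finally, $f(x^k)+g(y^k)-\opt=\Gamma_k-\ip{z^*}{u^k}\to0$.
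\end{proof}

\section{Convergence of ADM without isolated iterations}\label{sec:runs}

In this section the schedule is arbitrary, except that each order is used at least twice in a row. The argument concerns one trajectory at a time, so the schedule may depend on the iterates.

\begin{theorem}[No isolated iterations]\label{thm:runs}
If no iteration is isolated, then Algorithm~\ref{alg} converges. Moreover, for every $(p^*,z^*)\in Z$,
\[
E_{k+1}+2\Gamma_{k+1}\le E_k\quad(k\ge0),\qquad\qquad \sum_{k\ge3}r_k\le 6E_0 .
\]
\end{theorem}

The proof uses the following lemma, which holds for every schedule. Relations \eqref{eq:a} and \eqref{eq:d} come from the classical analysis of ADM \cite[Appendix~A]{Boyd}, and the last assertion is a form of the residual monotonicity of He and Yuan \cite{HY}. The new ingredient is \eqref{eq:b}, which controls the variable that is updated \emph{first}.

\begin{lemma}\label{lem:step}
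Let iteration $k\ge1$ be normalized. Write $p,z,\delta,E$ for the quantities with index $k$, and $s,t,a,c,u,v,\Gamma$ for those with index $k+1$, so that $c=z^{k+1}$. Put $m=\ip as+\ip ct$. Then $m\ge\Gamma$ and
\begin{subequations}
\begin{align}
\|t\|^2+\|c\|^2&=E-\|u-v\|^2-2m,\label{eq:a}\\
\|s\|^2+\|c\|^2+\|v\|^2&\le E+2\ip{\delta}{p}-2\Gamma,\label{eq:b}\\
2\ip sv&=\|c\|^2-\|z\|^2+\|u\|^2+2m,\label{eq:c}\\
\ip uv&\le\ip\delta v.\label{eq:d}
\end{align}
\end{subequations}
The relations $m\ge\Gamma$ and \eqref{eq:a} also hold for $k=0$. If $\sigma_{k-1}=\sigma_k$, then $r_{k+1}\le r_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:master}, $s+a=p-z$ and $t+c=s+z$. Therefore
\[
u=s-t=c-z,\qquad v=p-t,\qquad u-v=s-p .
\]
Since $F(0)=G(0)=0$, the subgradient inequality gives $\ip as\ge F(s)$ and $\ip ct\ge G(t)$. Thus $m\ge F(s)+G(t)=\Gamma$.

Expanding $\|t+c\|^2=\|s+z\|^2$ and using $z=p-s-a$ in the cross term yields
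\[
\|t\|^2+\|c\|^2+2\ip ct=\|z\|^2+\|p\|^2-\|s-p\|^2-2\ip as ,
\]
which is \eqref{eq:a}. Add to \eqref{eq:a} the identity $\|s\|^2-\|t\|^2+\|v\|^2=2\ip tu+\|u\|^2+\|v\|^2$. As $t+v=p$, we obtain
\begin{align*}
\|s\|^2+\|c\|^2+\|v\|^2&=E+2\ip{c-z}{p}-2m\\
&=E+2\ip\delta p+2\big[\ip{c}{p-t}-\ip{z+\delta}{p}-\ip as\big].
\end{align*}
Here $\ip c{p-t}\le G(p)-G(t)$ because $c\in\partial G(t)$, and $\ip{z+\delta}p\ge G(p)$ by \eqref{eq:mismatch}. So the bracket is at most $-G(t)-F(s)$, which proves \eqref{eq:b}.

Identity \eqref{eq:c} follows from $\ip sv=m+\ip uc$ and $u=c-z$. Monotonicity of $\partial G$ at $t$ and $p$ gives $0\le\ip{c-z-\delta}{t-p}=\ip{\delta-u}{v}$, which is \eqref{eq:d}.

Finally, let $\sigma_{k-1}=\X$ and put $e=u-v$. Then $s-s^k=e-u^k$ and $a-a^k=-e-v^k$. Monotonicity of $\partial F$ gives
\[
\|e\|^2\le\ip e{u^k-v^k}+\ip{u^k}{v^k}\le\tfrac12\|e\|^2+\tfrac12r_k .
\]
Since $\delta=0$, \eqref{eq:d} now gives $r_{k+1}=\|e\|^2+2\ip uv\le\|e\|^2\le r_k$.
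\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:runs}]
Let $\mathcal K=\{k:\sigma_{k+1}=\sigma_k\}$ and $d_k=E_k-E_{k+1}-2\Gamma_{k+1}$. By hypothesis, $0\in\mathcal K$, and $k\notin\mathcal K$ implies $k-1\in\mathcal K$. Normalize iteration $k$ and use the notation of Lemma~\ref{lem:step}, with $e=u-v$.

If $k\in\mathcal K$, then $p^{k+1}=t$, and \eqref{eq:a} gives $d_k\ge\|e\|^2$. If $k\notin\mathcal K$, then $p^{k+1}=s$ and $\delta=0$, and \eqref{eq:b} gives $d_k\ge\|v\|^2=\|\delta^{k+1}\|^2$. This proves the first inequality of the theorem. It also shows that
\begin{equation}\label{eq:sums}
\sum_{k\in\mathcal K}d_k+\sum_{k\ge1}\|\delta^k\|^2\le\sum_{k\ge0}d_k\le E_0 .
\end{equation}

Now let $k\in\mathcal K$ with $k\ge1$. By \eqref{eq:d}, $\|v\|^2=\ip{u-e}v\le\ip{\delta-e}v$, so $\|v\|\le\|\delta\|+\|e\|$. Hence
\[
r_{k+1}=\|e\|^2+2\ip uv\le\|e\|^2+2\|\delta\|(\|\delta\|+\|e\|)\le3\big(d_k+\|\delta^k\|^2\big).
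\]
By \eqref{eq:sums}, these terms add up to at most $3E_0$. If $k\notin\mathcal K$ and $k\ge2$, then $r_{k+1}\le r_k$ by Lemma~\ref{lem:step}, and $r_k$ is one of the terms just counted. Thus $\sum_{k\ge3}r_k\le6E_0$. Since $E_k$ is nonincreasing and $\sum_k\Gamma_k\le E_0/2$, Lemma~\ref{lem:opial} applies with $\beta=1$.
\end{proof}

\begin{remark}
The starting point is arbitrary, so finitely many isolated iterations do not affect convergence. Every divergent schedule has infinitely many of them.
\end{remark}

\section{Convergence of ADM in random order}\label{sec:coin}

At an isolated iteration, the term $2\ip{\delta}{p}$ in \eqref{eq:b} is present. It is linear in the residual, so squared residuals cannot absorb it. For a random schedule we cancel its conditional expectation by means of \eqref{eq:c}.

Let $(\sigma_k)$ be a homogeneous Markov chain that leaves $\X$ with probability $q_\X\in(0,1)$ and leaves $\Y$ with probability $q_\Y\in(0,1)$. Each iteration $k\ge1$ is then isolated with probability $\rho=q_\X q_\Y$. We assume
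\begin{equation}\label{eq:cond}
\max\{q_\X,q_\Y\}+\rho<1,
\end{equation}
and set
\[
\gamma=\min_{q\in\{q_\X,q_\Y\}}\min\{1-q-\rho,\ q(1-q)\}>0 .
\]
Independent coin tosses are the case $q_\X+q_\Y=1$. There $1-q-\rho=(1-q)^2$, so \eqref{eq:cond} holds for every bias. For a fair coin, $\rho=\gamma=1/4$.

\begin{theorem}[Random orders]\label{thm:coin}
Under \eqref{eq:cond}, and in particular for independent tosses of a fixed coin, Algorithm~\ref{alg} converges almost surely. Moreover, for every $(p^*,z^*)\in Z$ and $k\ge1$, the quantity
\[
V_k=\|p^k-p^*\|^2+2q_{\sigma_k}\ip{p^k-p^*}{\delta^k}+\|\delta^k\|^2+(1-\rho)\|z^k-z^*\|^2
\]
is nonnegative and satisfies
\begin{equation}\label{eq:super}
\EE[V_{k+1}\mid\sigma_0,\ldots,\sigma_k]\le V_k-\gamma\, r_{k+1}-2(1-\rho)\Gamma_{k+1}.
\end{equation}
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:equiv}
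\gamma\big(E_k+\|\delta^k\|^2\big)\le V_k\le2\big(E_k+\|\delta^k\|^2\big).
\end{equation}
Condition on $\sigma_0,\ldots,\sigma_k$, which determine $V_k$ and the output of iteration $k$. Normalize that iteration and use the notation of Lemma~\ref{lem:step}. Let $q$ be the probability of leaving the current order and $q'$ that of leaving the other one, so that $qq'=\rho$. Then
\[
V_{k+1}=\begin{cases}
\|t\|^2+(1-\rho)\|c\|^2&\text{with probability }1-q,\\
\|s\|^2+2q'\ip sv+\|v\|^2+(1-\rho)\|c\|^2&\text{with probability }q.
\end{cases}
\]
So the conditional expectation of $V_{k+1}$ is
\begin{equation}\label{eq:three}
(1-q)\big[\|t\|^2+\|c\|^2\big]+q\big[\|s\|^2+\|c\|^2+\|v\|^2\big]+\rho\big[2\ip sv-\|c\|^2\big].
\end{equation}
By \eqref{eq:a} and \eqref{eq:d}, the first bracket is at most $E+\|\delta\|^2-\|u\|^2-\|v-\delta\|^2-2m$. By \eqref{eq:b}, the second is at most $E+2\ip\delta p-2\Gamma$. By \eqref{eq:c}, the third equals $\|u\|^2+2m-\|z\|^2$. Since $V_k=E+2q\ip p\delta+\|\delta\|^2-\rho\|z\|^2$, the expression \eqref{eq:three} is at most
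\[
V_k-q\|\delta\|^2-(1-q)\|v-\delta\|^2-(1-q-\rho)\big(\|u\|^2+2m\big)-2q\Gamma .
\]
Now $m\ge\Gamma$, and
\[
q\|\delta\|^2+(1-q)\|v-\delta\|^2=q(1-q)\|v\|^2+\|\delta-(1-q)v\|^2 .
\]
This proves \eqref{eq:super}.

The variable $V_1$ takes finitely many values. Taking expectations in \eqref{eq:super} and summing gives
\begin{equation}\label{eq:expsum}
\EE\sum_{k\ge2}\big(\gamma\, r_k+2(1-\rho)\Gamma_k\big)\le\EE V_1<\infty .
\end{equation}
Hence $r_k$, $\Gamma_k$, and $\delta^k$ tend to $0$ almost surely. The nonnegative supermartingale $V_k$ has a finite limit almost surely, and $p^k$ is then bounded by \eqref{eq:equiv}. It follows that $\|p^k-p^*\|^2+(1-\rho)\|z^k-z^*\|^2$ converges almost surely. As in \cite{CP}, we intersect these events over a countable dense subset of $Z$. Lemma~\ref{lem:opial} with $\beta=1-\rho$ finishes the proof.
\end{proof}

\begin{remark}
For $q_\X=q_\Y=q$, condition \eqref{eq:cond} reads $q<(\sqrt5-1)/2$. We do not claim that this bound is sharp. Some condition is needed, because $q=1$ is strict alternation.
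\end{remark}

\subsection{Convergence rates}

\begin{corollary}\label{cor:rates}
Assume the hypotheses of Theorem~\ref{thm:runs} or of Theorem~\ref{thm:coin}. In the second case, parts 1 and 3 below hold almost surely and part 2 holds in expectation.
\begin{enumerate}
\item $\min_{1\le k\le K}r_k=o(1/K)$.
\item The averages $(\bar x,\bar y)=\frac1K\sum_{k=2}^{K+1}(x^k,y^k)$ satisfy
\[
|f(\bar x)+g(\bar y)-\opt|+\|A\bar x+B\bar y-b\|=O(1/K).
\]
\item Suppose that for every $R>0$ there is a $\kappa$ such that
\[
\dist^2((s,z),Z)\le\kappa\big(\|s-t\|^2+\|a+z\|^2+\|c-z\|^2\big)
\]
whenever $a\in\partial F(s)$, $c\in\partial G(t)$, and $\|(s,t,z)\|\le R$. Then $\dist((p^k,z^k),Z)\to0$ R-linearly.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Part 1} follows from $\sum_k r_k<\infty$.

\emph{Part 2.} We have $A\bar x+B\bar y-b=(z^{K+1}-z^1)/K$, and $z^k$ is bounded (in mean square in the random case). By the saddle-point property and convexity,
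\[
0\le f(\bar x)+g(\bar y)+\ip{z^*}{A\bar x+B\bar y-b}-\opt\le\frac1K\sum_{k\ge2}\Gamma_k .
\]
The sum is finite, respectively has finite expectation.

\emph{Part 3.} Put $D_k=\dist^2((p^k,z^k),Z)$ and $\kappa'=2\kappa+2$. The hypothesis gives $D_k\le\kappa'r_k$ whenever $\|(s^k,t^k,z^k)\|\le R$.

In the setting of Theorem~\ref{thm:runs}, the iterates are bounded and $D_k$ is nonincreasing. Applying that theorem from an index $j\in\mathcal K$ onward gives
\[
nD_{j+n+2}\le\kappa'\sum_{k\ge j+3}r_k\le6\kappa'D_j .
\]
One of any two consecutive indices lies in $\mathcal K$, so $D_k$ is halved within a fixed number of iterations.

In the setting of Theorem~\ref{thm:coin}, let $U_k$ be the infimum of $V_k$ over $Z$. By \eqref{eq:super}, $\EE[U_{k+1}\mid\sigma_0,\ldots,\sigma_k]\le U_k-\gamma r_{k+1}$. Let $\Omega_k$ be the event that $\|(s^j,t^j,z^j)\|\le R$ for all $j\le k$. The event $\Omega_{k+1}$ is determined by $\sigma_0,\ldots,\sigma_k$, and on it $U_{k+1}\le2(\kappa'+1)r_{k+1}$ by \eqref{eq:equiv}. With $\tau=\gamma/(2\kappa'+2)$ we get
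\[
(1+\tau)\,\EE[U_{k+1}1_{\Omega_{k+1}}]\le\EE[U_k1_{\Omega_k}].
\]
Thus $\sum_k(1+\tau/2)^kU_k1_{\Omega_k}<\infty$ almost surely. Since $U_k\ge\gamma D_k$, and almost every trajectory lies in $\bigcap_k\Omega_k$ for some integer $R$, the claim follows.
\end{proof}

\section{Divergence of ADM with sparse isolated iterations}\label{sec:isolated}

The weight $1-\rho$ in $V_k$ suggests that isolated iterations shift the balance between the primal and dual variables according to their frequency. In Theorems~\ref{thm:runs} and~\ref{thm:coin} this frequency is fixed. Varying it slowly can cause divergence. The mechanism is parametric resonance, familiar from switched linear systems \cite{Lib}.

\begin{theorem}[Two frequencies of isolated iterations]\label{thm:isolated}
Let $W_1$ and $W_2$ be finite words in $\X,\Y$ that begin and end with $\X\X$ and contain different proportions of isolated letters. Then there are integers $n_1,n_2\ge1$ and an instance of \eqref{P1}, with $f=g=0$, $x,y\in\RR$, and $[A\ B]\in\RR^{2\times2}$ nonsingular, with the following property. Under the schedule that repeats $W_1^{n_1}W_2^{n_2}$, the iterates grow exponentially from some starting point.
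\end{theorem}

\begin{proof}
For small $\theta>0$, take the two orthonormal frames
\[
e_F=(1,0),\quad n_F=(0,1),\qquad e_G=(\cos\theta,-\sin\theta),\quad n_G=(\sin\theta,\cos\theta).
\]
Let $A=e_F$, $B=-e_G$, and $b=0$. Then $\prox_F$ and $\prox_G$ are the projections onto $\RR e_F$ and $\RR e_G$. Write $p^k=\xi_ke_G$ if $\sigma_k=\X$, and $p^k=\xi_ke_F$ otherwise. Write $z^k=\eta_kn_G$ if $\sigma_{k-1}=\X$, and $z^k=\eta_kn_F$ otherwise. To include $k=0$, set $\sigma_{-1}=\X$ and take $z^0\in\RR n_G$.

Let $\chi_k=1$ if $\sigma_k=\sigma_{k-1}$, and $\chi_k=0$ otherwise. In either order, \eqref{eq:master} shows that the variables updated first and second have the coordinates
\[
\xi'=\xi_k\cos\theta-\chi_k\eta_k\sin\theta,\qquad
\xi''=\xi'\cos\theta-(1-\chi_k)\eta_k\sin\theta,
\]
and that $\eta_{k+1}=\xi'\sin\theta+\eta_k(\cos\theta)^{1-\chi_k}$. Moreover, $\xi_{k+1}=\xi''$ if $\chi_{k+1}=1$, and $\xi_{k+1}=\xi'$ otherwise. Hence
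\[
\begin{pmatrix}\xi_{k+1}\\ \eta_{k+1}\end{pmatrix}
=\left[I+\theta\begin{pmatrix}0&\iota_k-1\\1&0\end{pmatrix}+O(\theta^2)\right]
\begin{pmatrix}\xi_k\\ \eta_k\end{pmatrix},
\]
where $\iota_k=1$ if iteration $k$ is isolated and $\iota_k=0$ otherwise.

Let $W_j$ have length $\ell_j$, and let its proportion of isolated letters be $1-\omega_j^2$, with $\omega_j>0$. Every copy of $W_j$ is preceded and followed by $\X$, so all copies act by the same matrix
\[
M_j=I+\theta\ell_jQ_j+O(\theta^2),\qquad Q_j=\begin{pmatrix}0&-\omega_j^2\\1&0\end{pmatrix},\qquad Q_j^2=-\omega_j^2I .
\]
Choose $n_j=\lfloor\pi/(2\omega_j\ell_j\theta)\rfloor$. As $\theta\to0$, we have $M_j^{n_j}\to\exp(\frac{\pi}{2\omega_j}Q_j)=Q_j/\omega_j$, and so
\[
M_2^{n_2}M_1^{n_1}\to-\begin{pmatrix}\omega_2/\omega_1&0\\0&\omega_1/\omega_2\end{pmatrix}.
\]
Since $\omega_1\ne\omega_2$, for small $\theta$ this product has a real eigenvalue of modulus greater than $1$. Start from a corresponding eigenvector.
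\end{proof}

\begin{remark}
Take $W_1=\X^N\Y\X^N$ and $W_2=\X\X$, with $N\ge2$ arbitrary. The resulting divergent schedule has at least $2N$ iterations of order $\X$ between any two of order $\Y$. By Theorem~\ref{thm:runs}, replacing each $\Y$ by $\Y\Y$ makes it convergent on every problem. We do not classify all schedules with infinitely many isolated iterations.
\end{remark}

\section{Divergence for monotone operators}\label{sec:monotone}

The recursion \eqref{eq:master} still makes sense if $\prox_F$ and $\prox_G$ are replaced by the resolvents $(I+M_F)^{-1}$ and $(I+M_G)^{-1}$ of maximally monotone operators. With a constant order it is DRS for $0\in M_Fp+M_Gp$. On $\mathbb C^2=\RR^4$, consider
\[
M_F=\begin{pmatrix}i\varepsilon&1\\-1&\alpha\end{pmatrix},\qquad
M_G=\begin{pmatrix}i\varepsilon&-1\\1&\alpha\end{pmatrix},\qquad
\varepsilon\in\RR\setminus\{0\},\quad\operatorname{Re}\alpha>0 .
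\]
Both have Hermitian part $\operatorname{diag}(0,\operatorname{Re}\alpha)$, so both are monotone. The only zero of their sum is $0$.

\begin{theorem}[Monotonicity is not enough]\label{thm:monotone}
Let the schedule be given by a fair coin, or let it repeat $\X^N\Y^N$ for some $N\ge2$. Then there are $\alpha$ and $\varepsilon$ for which the iterates started at $s^0=t^0=(1,0)$, $z^0=(0,1)$ grow exponentially (almost surely, in the case of the coin).
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates.} Let $P=\operatorname{diag}(1,-1)$, so that $PM_FP=M_G$. Represent the state before iteration $k$ by $(p,z)=(t^k,z^k)$ if $\sigma_k=\X$, and by $(p,z)=(Ps^k,-Pz^k)$ if $\sigma_k=\Y$. In these coordinates every iteration solves
\[
s+M_Fs=p-z,\qquad t+M_Gt=s+z .
\]
The next state is $(t,M_Gt)$ if the order is kept, and $(Ps,-PM_Gt)$ if it is changed. Subscripts on $p,z,s,t$ will denote components. Put
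\[
\varphi=i\varepsilon s_1,\quad\psi=i\varepsilon t_1,\quad h=(2+\alpha)^{-1},\quad d=z_2-p_1,\quad w=(p_2,z_1,d).
\]
The state is equivalent to $(p_1,w)$, and initially $p_1=1$ and $w=0$. Elimination gives
\begin{equation}\label{eq:st}
s_2=h(p_2-z_1-d-\varphi),\qquad t_2=h(2s_2+d+\varphi+\psi).
\end{equation}
The next state is $(p_1+\Delta,w')$, where
\begin{equation}\label{eq:next}
\begin{aligned}
\text{kept:}\quad&w'=(t_2,\ \psi-t_2,\ \alpha t_2),&\Delta&=t_2-s_2-\varphi-\psi,\\
\text{changed:}\quad&w'=(-s_2,\ t_2-\psi,\ z_1+(1+\alpha)t_2-\psi),&\Delta&=-z_1-s_2-\varphi .
\end{aligned}
\end{equation}
By the \emph{model} we mean the affine recursion for $w$ obtained by setting $\varphi=\psi=1$ in \eqref{eq:st}--\eqref{eq:next}.

\emph{Step 2: the model contracts.} Its linear part is obtained by setting $\varphi=\psi=0$, and then $(s_2,t_2,z_1)$ are linear coordinates for $w$. At $\alpha=2$, the two linear maps send $(s_2,t_2,z_1)$ to
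\[
\Big(0,\ \frac{t_2}2,\ -t_2\Big)\qquad\text{and}\qquad
\Big(-\frac{s_2+4t_2+z_1}4,\ \frac{-s_2+2t_2+z_1}8,\ t_2\Big).
\]
Both have norm at most $15/16$ with respect to $\max\{|s_2|/2,\ |t_2|,\ 2|z_1|/3\}$. So, for $\alpha$ in an open disc around $2$, both maps of the model are contractions in this fixed norm.

\emph{Step 3: the mean increment.} We show that the time average $\mu(\alpha)$ of $\Delta$ along the model exists and is a nonconstant rational function of $\alpha$ near $2$. By Step 2, it does not depend on the initial $w$.

For the coin, every orbit approaches the stationary orbit obtained by iterating from the infinite past. That orbit is bounded, and it is ergodic because it is a function of independent tosses. So $\mu$ exists almost surely and equals the stationary mean of $\Delta$. Denote stationary means by bars. The decision to change is independent of the current $w$, so \eqref{eq:next} gives
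\[
\bar z_1=0,\qquad\bar p_2=\tfrac12(\bar t_2-\bar s_2),\qquad\bar d=\alpha\bar t_2+\tfrac12(\bar t_2-1),\qquad\mu=\tfrac12\bar t_2-\bar s_2-\tfrac32 .
\]
Then \eqref{eq:st} becomes $(\frac52+\alpha)\bar s_2=-\alpha\bar t_2-\frac12$ and $\bar s_2=\frac34(\bar t_2-1)$. Solving,
\[
\mu(\alpha)=-1+\frac{1+2\alpha}{15+14\alpha}.
\]

For the periodic schedule, let $S_j$ and $T_j$ be the values of $s_2$ and $t_2$ at the $j$th of $N$ consecutive iterations of the same order. Primes refer to the next such block. From \eqref{eq:st}--\eqref{eq:next}, for $2\le j\le N$,
\begin{align*}
S_j&=h\big((2-\alpha)T_{j-1}-2\big),&T_j&=h(2S_j+\alpha T_{j-1}+2),\\
S_1'&=h(T_{N-1}-S_N)-T_N,&T_1'&=h\big(2S_1'+(1+\alpha)T_N-T_{N-1}+2\big).
\end{align*}
The sum of $\Delta$ over a block is
\begin{equation}\label{eq:block}
\sum_{j=1}^{N-1}T_j+T_{N-1}-\sum_{j=1}^NS_j-2N .
\end{equation}
The map $T_1\mapsto T_1'$ is affine, with coefficients that are rational in $\alpha$ and finite for $\alpha\ne-2$. We evaluate it at two points.
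\begin{itemize}
\item At $\alpha=0$, we have $T_1'=\frac32-T_1$. The unique fixed point gives $T_j=\frac34$ and $S_j=-\frac14$ for all $j$, and \eqref{eq:block} equals $-N$.
\item At $\alpha=2$, we have $T_1'=\frac58$. The unique fixed point gives $T_j=\frac12+2^{-j-2}$, $S_1=-T_N/2$, and $S_j=-\frac12$ for $j\ge2$. Now \eqref{eq:block} equals $-N+2^{-N-3}$.
\end{itemize}
So the value of \eqref{eq:block} at the fixed point is a rational function of $\alpha$ that is regular at $0$ and $2$ and takes different values there. Near $2$ it equals $N\mu(\alpha)$.

In either case, the open mapping theorem provides an $\alpha$ in the disc of Step 2 with $\operatorname{Im}\mu(\alpha)\ne0$. Fix this $\alpha$.

\emph{Step 4: the actual iteration.} Choose $C>1$ such that both maps of the model send the ball of radius $C$ about $0$ into the ball of radius $C-1$. Put $\hat w=w/(i\varepsilon p_1)$ and suppose that $\|\hat w\|\le C$. The pair $(s,t)$ is linear in $(p_1,w)$ and smooth in $\varepsilon$, and $s_1=t_1=p_1$ when $\varepsilon=0$ and $w=0$. Hence $\varphi$ and $\psi$ are both $i\varepsilon p_1(1+O(\varepsilon))$. Dividing \eqref{eq:st}--\eqref{eq:next} by $i\varepsilon p_1$ shows two things:
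\begin{itemize}
\item $p_1$ is multiplied by $1+i\varepsilon\hat\Delta+O(\varepsilon^2)$, where $\hat\Delta$ is the increment of the model at $\hat w$;
\item $\hat w$ makes one step of the model, up to an error $O(\varepsilon)$.
\end{itemize}
The constants depend only on $\alpha$ and $C$. For small $\varepsilon$, induction therefore gives $p_1\neq0$ and $\|\hat w\|\le C$ at all times. By Step 2, $\hat w$ stays within $O(\varepsilon)$ of the model orbit started at $0$, uniformly in time. Consequently, the value $p_1^{(K)}$ of $p_1$ after $K$ iterations satisfies
\[
\liminf_{K\to\infty}\frac1K\log\big|p_1^{(K)}\big|\ge-\varepsilon\operatorname{Im}\mu(\alpha)-O(\varepsilon^2).
\]
The right side is positive when $\varepsilon$ is small and its sign is opposite to that of $\operatorname{Im}\mu(\alpha)$.
\end{proof}

\section{Application: total variation image denoising}\label{sec:tv}

We end with the closing example of \cite{YY}. Given a discrete noisy image $x_0$ and a weight $\nu>0$, the problem is
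\[
\Min_{x,y}\ \frac\nu2\|x-x_0\|^2+\|y\|_{2,1}\qquad\text{subject to}\quad\nabla x-y=0,
\]
where $\nabla$ is the discrete gradient and $\|y\|_{2,1}$ is the sum of the Euclidean lengths of the pixel vectors of $y$. Both assumptions of section~\ref{sec:notation} hold. Let $x^*$ be the optimal image. The two constant orders are equivalent for this problem \cite{YY}, and our theorems cover the mixed ones.

\begin{corollary}
If no iteration is isolated, then $\sum_{k\ge1}\|x^k-x^*\|^2\le E_0/\nu$. If the orders are chosen by a fair coin, then $\EE\sum_{k\ge2}\|x^k-x^*\|^2\le4\,\EE V_1/(3\nu)$, and hence $x^k\to x^*$ almost surely and in mean square.
\end{corollary}

\begin{proof}
The Lagrangian at $z^*$ is separable, $\nu$-strongly convex in $x$, and minimized at $(x^*,\nabla x^*)$. Thus $\Gamma_k\ge\frac\nu2\|x^k-x^*\|^2$. Apply Theorem~\ref{thm:runs} in the first case, and \eqref{eq:expsum} with $\rho=1/4$ in the second.
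\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BM} H.~H. Bauschke and W.~M. Moursi, \emph{On the order of the operators in the Douglas--Rachford algorithm}, Optim. Lett., 10 (2016), pp.~447--455.

\bibitem{Boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, \emph{Distributed optimization and statistical learning via the alternating direction method of multipliers}, Found. Trends Mach. Learn., 3 (2011), pp.~1--122.

\bibitem{CLLY} C.~Chen, M.~Li, X.~Liu, and Y.~Ye, \emph{Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights}, Math. Program., 173 (2019), pp.~37--77.

\bibitem{CP} P.~L. Combettes and J.-C. Pesquet, \emph{Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping}, SIAM J. Optim., 25 (2015), pp.~1221--1248.

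\bibitem{Gabay} D.~Gabay, \emph{Applications of the method of multipliers to variational inequalities}, in Augmented Lagrangian Methods, M.~Fortin and R.~Glowinski, eds., North-Holland, 1983, pp.~299--331.

\bibitem{HY} B.~He and X.~Yuan, \emph{On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers}, Numer. Math., 130 (2015), pp.~567--577.

\bibitem{Lib} D.~Liberzon, \emph{Switching in Systems and Control}, Birkh\"auser, 2003.

\bibitem{LM} P.-L. Lions and B.~Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979), pp.~964--979.

\bibitem{MZY} K.~Mihi\'c, M.~Zhu, and Y.~Ye, \emph{Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization}, Math. Program. Comput., 13 (2021), pp.~339--413.

\bibitem{SLY} R.~Sun, Z.-Q. Luo, and Y.~Ye, \emph{On the efficiency of random permutation for ADMM and coordinate descent}, Math. Oper. Res., 45 (2020), pp.~233--271.

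\bibitem{WYZ} Y.~Wang, W.~Yin, and J.~Zeng, \emph{Global convergence of ADMM in nonconvex nonsmooth optimization}, J. Sci. Comput., 78 (2019), pp.~29--63; arXiv:1511.06324.

\bibitem{YY} M.~Yan and W.~Yin, \emph{Self equivalence of the alternating direction method of multipliers}, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016; arXiv:1407.7400.

\end{thebibliography}

\end{document}
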